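# Dropping Resampling Gradients Adds an Information Bonus to the Likelihood in Weakly Informative Scalar State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational sequential Monte Carlo trains a state-space model together with the proposal of a particle filter (PF), using a gradient from which the resampling terms have been dropped. We determine what this procedure optimizes, to leading order, for smooth positive models on a compact interval in which future observations have a small influence $\varepsilon$ on the current state. The proposal is unrestricted and may depend on the whole observed sequence. For a fixed horizon, small $\varepsilon$ and a large number $N$ of particles, proposal training has exactly one equilibrium. There, up to $O(\varepsilon^2+1/N)$ per observation, the mean model gradient is the gradient of the log-likelihood plus a bonus: the sum of the Kullback–Leibler divergences between the smoothing and filtering distributions. The bonus survives as $N\to\infty$ and can make parameter estimation inconsistent in well-specified models. In one family, a small coupling parameter is multiplied, to first order, by $\mathrm{SNR}/(\mathrm{SNR}-1)$, where SNR is the signal-to-noise ratio of the observations. When $\mathrm{SNR}<1$, the mean gradient favors latent dependence even on independent data. We prove a local counterpart, for every $N$, in a linear Gaussian model with Gaussian look-ahead proposals.

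## 1 Introduction

We first fix notation for state-space models and PF. We then describe the gradient commonly used to train them, review what is known about its bias, and summarize our results.

### 1.1 State-Space Models

Let $(X_t)$ be a Markov chain with initial density $\mu_\theta$ and transition density $f_\theta$. It is observed through $Y_t\sim g_\theta(\cdot|X_t)$ at times $t=1,\dots,T$, where $T\ge2$. Except in Section 4.3, the state space is $[0,1]$. We take $\theta$ real; for a vector parameter, the results of Section 3 apply to each coordinate. Given $y_{1:T}$, put

$$p_1(x_0,x_1)=\mu_\theta(x_1)g_\theta(y_1|x_1),\qquad p_t(x_{t-1},x_t)=f_\theta(x_t|x_{t-1})g_\theta(y_t|x_t),$$

where $x_0$ is a dummy argument. The log-likelihood is $\ell(\theta)=\log p_\theta(y_{1:T})$. We also write

$$\eta_t(x_t)=p_\theta(x_t|y_{1:t}),\qquad \pi_t(x_t)=p_\theta(x_t|y_{1:T}),$$

$$h_t(x_t)=p_\theta(y_{t+1}|x_t),\qquad \beta_t(x_t)=p_\theta(y_{t+1:T}|x_t),$$

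with $\beta_T=1$. The smoother and the filter are related by $\pi_t\propto\eta_t\beta_t$.

### 1.2 Particle Filtering

A *proposal* $q$ is a sequence of positive, jointly continuous conditional densities $q_t(x_t|x_{1:t-1})$. It is parametrized separately from $\theta$. It may depend on all of $y_{1:T}$, as happens when variational parameters are fitted to each sequence or the inference network is bidirectional.

We use multinomial resampling at every step. At time $t$, the PF draws $N$ paths $X^i_{1:t}$, independently given the past. Each consists of a parent path drawn from the previous approximation $\eta^N_{t-1}$, followed by a state drawn from $q_t$. It then sets

$$u_t=\frac{p_t}{Nq_t},\qquad u_t^i=u_t(X^i_{1:t}),\qquad M_t=\sum_{i=1}^Nu_t^i,\qquad \eta_t^N=\frac1{M_t}\sum_{i=1}^Nu_t^i\,\delta_{X^i_{1:t}}.$$

The log-likelihood estimate is $\hat\ell=\sum_t\log M_t$. Its mean is the evidence lower bound (ELBO), $\ell^{\rm ELBO}=\mathbb E\hat\ell\le\ell$.

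### 1.3 Variational Training, Related Work and Contributions

The algorithms of [7, 8, 11] learn $(\theta,q)$ by differentiating $\hat\ell$ with the ancestor indices and the sampling noise held fixed. We call the result the *dropped gradient*. It omits the dependence of the resampling probabilities on the parameters, so it is biased for the gradient of the ELBO.

Corenflos, Thornton and Doucet [4] point out that these algorithms have no well-defined objective and that the consequences for parameter estimates are unknown. For a fixed proposal, they show that the dropped gradient in $\theta$ converges as $N\to\infty$ to

$$\sum_{t=1}^T\mathbb E_\theta\big[\partial_\theta\log p_t(X_{t-1},X_t)\,\big|\,y_{1:t}\big];\tag{1}$$

see also [5]. This differs from the score $\ell'(\theta)$, although the two are close when future observations say little about the current state. However, (1) has mean zero at the true parameter, by the tower property. It is therefore an unbiased estimating function, a property used in [12] for related score approximations. The limit (1) also does not account for proposal training, which makes $q$ depend on $N$.

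Other work changes the algorithm, through differentiable resampling [1, 4, 5], marginal filters [6] or corrected weights [14, 15]. For the unchanged algorithm, Le et al. [7] observed that training with more particles can produce worse proposals. This is usually attributed to gradient noise [13], whereas the effect studied here is present in the mean gradient. A concentration effect for a different algorithm, reweighted wake-sleep, is described in [10]. For importance weighted bounds without resampling, consistency results are given in [3].

We consider smooth positive scalar models with weakly informative future observations, which is the regime most favorable to (1). Our contributions are as follows.

- For large $N$, we compute the equilibrium of unrestricted proposal training to leading order. We prove that it exists and is unique under a smallness condition that depends on $T$.
- We show that, at this equilibrium, the mean dropped gradient in $\theta$ agrees to leading order with the gradient of

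$$\ell(\theta)+\mathcal I(\theta),\qquad \mathcal I(\theta)=\sum_{t<T}\mathrm{KL}(\pi_t\,\|\,\eta_t).\tag{2}$$

- We deduce, in two well-specified families, an error in the parameter that persists with unlimited data and particles. For a linear Gaussian model near independence, we also find the exact stability threshold of the mean training dynamics for every $N$.

The proofs are in the Appendices.

## 2 Equilibria of Proposal Training

### 2.1 The Dropped Gradient

Let $\rho_t$ be the density of the mean measure $\mathbb E\eta_t^N$ on $[0,1]^t$, and write $\nu(\psi)=\int\psi\,\mathrm d\nu$. The mean dropped gradient in $\theta$ is

$$G(\theta,q)=\sum_{t=1}^T\rho_t(\partial_\theta\log p_t).$$

For the gradient in $q$, we reparameterize by inverting the conditional distribution functions. A *displacement* is a sequence of $C^1$ functions $v_t(x_{1:t})$ that vanish when $x_t\in\{0,1\}$. For small $\tau$, the maps $x_t\mapsto x_t+\tau v_t(x_{1:t})$ form an increasing triangular bijection, which pushes $q$ forward to a new proposal.

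With noise and ancestors fixed, every particle path is moved by this bijection, and its proposal density at time $t$ is divided by $1+\tau\partial_{x_t}v_t$. The mean dropped gradient in the direction $v$ is therefore

$$D(v)=\sum_{t=1}^T\rho_t\big(\partial_{x_t}v_t+v_t\,\partial_{x_t}\log p_t+v_{t-1}\,\partial_{x_{t-1}}\log p_t\big),\qquad v_0=0.\tag{3}$$

In a smooth parametric family $q_\phi$, each coordinate of the mean dropped gradient has this form, with $v$ the derivative of the sampler.

**Definition 2.1.** Let $\xi\ge0$. A proposal is a *$\xi$-equilibrium* if $|D(v)|\le\xi\sum_t\rho_t(|v_t|)$ for every displacement $v$. An *equilibrium* is a $0$-equilibrium.

The tolerance $\xi$ allows for incomplete training.

### 2.2 The Equilibrium Equation

Fix a path $z=x_{1:t-1}$ and abbreviate $p_t(x_{t-1},x)$ to $p_t(z,x)$. Let $\mathbb E^z$ refer to the conditional PF of [2]: the first particle is pinned to $z$ up to time $t-1$, and the other $N-1$ particles are drawn as usual. Let $M_t^-$ be the total weight of those $N-1$ particles at time $t$. Define

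$$R_z(u)=\frac{\mathbb E^z\big[(u+M_t^-)^{-1}\prod_{k<t}M_k^{-1}\big]}{\mathbb E^z\big[\prod_{k<t}M_k^{-1}\big]},\qquad r_t(z,x)=R_z\big(u_t(z,x)\big),\tag{4}$$

$$F_t(z,x)=\int_0^1r_{t+1}(z,x,x')\,\partial_xp_{t+1}(x,x')\,\mathrm dx',\qquad F_T=0.\tag{5}$$

**Proposition 2.1.** Suppose that each $p_t$ is positive and $C^1$. Then $\rho_t=\rho_{t-1}p_tr_t$, with $\rho_0=1$. A proposal is a $\xi$-equilibrium if and only if, for every $t$ and $z$, the function $r_t(z,\cdot)$ is Lipschitz and

$$|\partial_x\log r_t(z,x)-F_t(z,x)|\le\xi\quad\text{for almost every }x.\tag{6}$$

Equation (6) indicates the mechanism. In an accurate PF, each weight $u_t$ is negligible next to $M_t^-$, so $r_t$ is nearly constant in $x$. The term $F_t$ comes from differentiating through the positions of the parents, and it does not vanish as $N$ grows. To balance it, training must make individual weights non-negligible.

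## 3 What Training Learns

### 3.1 Assumptions

**Assumption 3.1.** Each $p_t(x,x')$ is positive and $C^1$ in $(\theta,x,x')$. At the parameter considered, there is $K\ge1$ such that for all $t$,

$$\sup p_t\le K\inf p_t,\qquad|\partial_\theta\log p_t|\le K,\qquad\kappa:=\max_k\sup_{x,x'}|\partial_x\log p_k(x,x')|\le K.$$

We measure the influence of future observations by

$$\varepsilon=\max_{t<T}\ \sup_x\ \max\big\{|\partial_x\log\beta_t(x)|,\ |\partial_x\log h_t(x)|\big\}.$$

Section 4 treats one model in which $\varepsilon$ is small because the chain mixes quickly, and one in which it is small because the observations are noisy. Put

$$\delta=\varepsilon+\frac1N,\qquad\Delta=\varepsilon^2+\frac1N+\xi,\qquad b_t(x)=\log\frac{\max\beta_t}{\beta_t(x)}\in[0,\varepsilon].$$

### 3.2 The Learned Proposal and the Implicit Objective

In the next two theorems, $\delta_0>0$ and the constants in $O(\cdot)$ depend only on $K$ and $T$. If $\kappa\le1$, they depend only on $K$.

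**Theorem 3.1 (Learned proposal).** Let Assumption 3.1 hold, with $\delta\le\delta_0$ and $\xi\le\delta_0\varepsilon$. Every $\xi$-equilibrium satisfies, uniformly in $t$ and $x_{1:t}$,

$$\frac{p_\theta(x_t|x_{t-1},y_t)}{N\,q_t(x_t|x_{1:t-1})}=b_t(x_t)+O(\Delta).\tag{7}$$

Moreover,

$$\ell-\ell^{\rm ELBO}=\frac12\sum_{t<T}\pi_t(b_t)+O(T\Delta).\tag{8}$$

**Theorem 3.2 (Implicit objective).** Under the conditions of Theorem 3.1, every $\xi$-equilibrium satisfies

$$G(\theta,q)=\ell'(\theta)+\sum_{t<T}\mathrm{Cov}_{\pi_t}\big(\partial_\theta\log\beta_t,\log\beta_t\big)+O(T\Delta),\tag{9}$$

and

$$G(\theta,q)=\frac{\mathrm d}{\mathrm d\theta}\big[\ell(\theta)+\mathcal I(\theta)\big]+O(T\Delta).\tag{10}$$

The next result provides proposals to which these theorems apply.

**Theorem 3.3 (Existence and uniqueness).** Let Assumption 3.1 hold.

1. There is $\delta_1(K,T)>0$ such that exactly one equilibrium exists whenever $\delta\le\delta_1$.
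2. There are $\delta_2(K)>0$ and $C_2(K)$ such that, for every $T$, a $C_2\delta\varepsilon$-equilibrium exists whenever $\delta\le\delta_2$.

### 3.3 Discussion and Analysis

**The bonus.** The expectation of $\mathcal I(\theta)$ under the model with parameter $\theta$ is a sum of conditional mutual informations, $\sum_tI(X_t;Y_{t+1:T}|Y_{1:t})$. Thus (10) rewards models whose latent states predict the future. For parameters that control this predictive power, $\mathcal I'$ is of order $T\varepsilon$, as in Section 4. It then dominates the remainder when $\varepsilon$ is small and $1/N+\xi\ll\varepsilon$.

The bonus arises because future observations are counted more than once. The trained filter tilts its particles by $\beta_t$ at time $t$. Later steps use the same observations again without removing that tilt; see Lemma 7.3.

**Additional particles are wasted.** By (7), if $\tau$ exceeds a constant multiple of $\Delta$, the expected number of particles in $\{b_t\ge\tau\}$ is at most $2/\tau$, however large $N$ is. The rest lie where $\beta_t$ is nearly maximal.

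The leading term in (8) is of first order in $\varepsilon$. By comparison, a single particle with the locally optimal proposal $p_\theta(x_t|x_{t-1},y_t)$ has a gap of at most $T\varepsilon^2/8$, by the chain rule for KL and Hoeffding's lemma.

**Three cases without the bonus.**

- If $N=1$, then $r_t=q_t/p_t$. Backward induction in (6) shows that the only equilibrium is the exact posterior, so $G=\ell'$.
- If $q$ is held fixed while $N\to\infty$, the limit is (1).
- If the parents' positions are also treated as constants when differentiating, in the spirit of [9], then $F_t$ is replaced by zero. Since $R_z$ is strictly decreasing, the only equilibrium is the locally optimal proposal, and the limit is again (1).

None of these three statements requires small $\varepsilon$. In each case the resulting estimating function has mean zero at the true parameter.

## 4 Examples

The data now come from the model with parameter $\theta_*$. In Sections 4.1 and 4.2, choose for each $\theta$ and $y_{1:T}$ any $C_2\delta\varepsilon$-equilibrium, which may be an exact one. Let $\bar G(\theta)$ be the average of $G$ over the data. This is the model gradient for an unlimited number of independent training sequences.

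### 4.1 Weak Coupling

Let $a\in C^1[0,1]$ satisfy $\int a=0$ and $\int a^2=1$. Take $X_1$ uniform and

$$f_\theta(x'|x)=1+\theta\,a(x)a(x').$$

Let the observations take finitely many values, with $g(y|x)$ positive, $C^1$ in $x$ and independent of $\theta$. Define

$$\varrho=\mathrm{Var}\big(\mathbb E[a(X_1)|Y_1]\big)<1,\qquad\mathrm{SNR}=\frac{\varrho}{1-\varrho},$$

and assume $\varrho>0$.

**Corollary 4.1.** There are $c,C>0$, independent of $N$ and $T$, such that whenever $|\theta|,|\theta_*|,1/N\le c$,

$$\left|\frac{\bar G(\theta)}{T-1}-\varrho^2\Big[\theta_*-\Big(1-\frac1{\mathrm{SNR}}\Big)\theta\Big]\right|\le C\Big(\theta^2+\theta_*^2+\frac1N\Big).\tag{11}$$

In the same range:

1. If $\mathrm{SNR}\ne1$, every zero of $\bar G$ satisfies
$$\theta=\frac{\mathrm{SNR}}{\mathrm{SNR}-1}\,\theta_*+O\Big(\theta_*^2+\frac1N\Big).$$
2. If $\mathrm{SNR}<1$ and $\theta_*\ge0$, then $\bar G(\theta)>0$ for all $\theta\in[C/N,c]$.

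For small $\theta_*\neq0$, there is therefore a neighborhood of $\theta_*$ that contains no stationary point of joint training, for any $T$ and any sufficiently large $N$. The second statement includes $\theta_*=0$, where the data are independent.

### 4.2 Weak Signal

Fix $T$ and any positive $C^1$ densities $\mu$ and $f$. The chain may mix slowly. Let $a\in C^1[0,1]$ satisfy $\mathbb Ea(X_t)=0$ for all $t$, and take

$$g_\theta(y|x)=\tfrac12\big(1+\theta\,y\,a(x)\big),\qquad y\in\{-1,1\}.$$

**Corollary 4.2.** Let $V=\sum_{t<k\le T}\mathrm{Var}\big(\mathbb E[a(X_k)|X_t]\big)$. For small $|\theta|$, $|\theta_*|$ and $1/N$,

$$\bar G(\theta)=V\theta+O\big(\theta^2+\theta_*^2+1/N\big).$$

Hence, if $V>0$, there are $c,C>0$ such that $\theta\bar G(\theta)>0$ whenever $C(\theta_*^2+1/N)\le|\theta|\le c$.

For a weak nonzero signal and large $N$, this range contains $\theta_*$. The mean gradient thus amplifies the signal past its true size.

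### 4.3 Linear Gaussian Model

The effect also occurs with a finite-dimensional Gaussian proposal and as few as two particles. Set $X_0=0$ and

$$X_t|X_{t-1}\sim\mathcal N(\theta X_{t-1},1),\qquad Y_t|X_t\sim\mathcal N(X_t,1/\mathrm{SNR}).$$

Put $\varrho=\mathrm{SNR}/(1+\mathrm{SNR})$, $\sigma^2=1-\varrho$, $m_t=\varrho y_t$ and $m_0=m_{T+1}=0$. The proposal is shared by all sequences and draws

$$X_t=\phi_1X_{t-1}+\phi_2m_{t+1}+\phi_3m_t+\phi_4U_t,\qquad U_t\sim\mathcal N(0,1).$$

At $\theta=0$, the value $\phi^0=(0,0,1,\sigma)$ gives the exact posterior. Let $H(\theta,\phi)$ be the dropped gradient in all five parameters, averaged over the PF and the data. The mean training flow is $(\dot\theta,\dot\phi)=\Lambda H$, where $\Lambda$ is a positive diagonal matrix of learning rates.

**Proposition 4.3.** Fix $N\ge1$, $T\ge2$ and $\Lambda$, and suppose $\mathrm{SNR}\ne(1-1/N)^2$. For sufficiently small $|\theta_*|$, the flow has a unique stationary point near $(0,\phi^0)$. It satisfies

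$$\theta=\frac{\mathrm{SNR}}{\mathrm{SNR}-(1-1/N)^2}\,\theta_*+O(|\theta_*|^3),\qquad\phi_2=N\sigma^2\theta+O(|\theta_*|^3).$$

This point is asymptotically stable if $\mathrm{SNR}>(1-1/N)^2$ and unstable otherwise.

The ratio $\phi_2/\theta$ is, to first order, $N$ times its value under the exact posterior. Here, unlike in Corollary 4.1, the neighborhood and the remainders may depend on $N$ and $T$.

## 5 Conclusion

In smooth positive scalar models with weakly informative future observations, training an unrestricted proposal with the dropped gradient and many particles leads, to leading order, to the objective $\ell+\mathcal I$. In the families of Sections 4.1 and 4.2, neither more data nor more particles removes the resulting error in $\theta$.

Apart from Proposition 4.3, the results describe stationary points and do not prove convergence of training. We do not treat multivariate states, large $\varepsilon$, adaptive resampling, or amortized proposals that see only past and present observations. These cases remain open.

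## 6 Appendix A: Proof of Proposition 2.1

We first derive the density of a path selected from the PF, which is known from [2, 11]. Draw one path from $\eta_t^N$ and consider the joint density of that draw and the particle system. For a given lineage of indices, its member at time $k$ contributes the factor $q_k$ when it is proposed and $u_k/M_k$ when it is selected. Their product is $p_k/(NM_k)$. The remaining factors form the law of the conditional PF. Summing over the $N^t$ lineages gives

$$\rho_t(x_{1:t})=\prod_{k\le t}p_k(x_{k-1},x_k)\ \mathbb E^{x_{1:t}}\Big[\prod_{k\le t}M_k^{-1}\Big].$$

Dividing consecutive formulas yields $\rho_t=\rho_{t-1}p_tr_t$. All these functions are positive and continuous.

The terms of (3) that contain $v_t$ therefore add up to

$$\iint\rho_{t-1}(z)\,\big[r_t\,\partial_x(p_tv_t)+r_tF_t\,p_tv_t\big]\,\mathrm dx\,\mathrm dz.$$

The product $p_tv_t$ ranges over all $C^1$ functions vanishing at $x\in\{0,1\}$, and the $v_t$ can be chosen separately. Thus $q$ is a $\xi$-equilibrium exactly when, for every $t$, the distribution $\partial_xr_t-r_tF_t$ is a function bounded in absolute value by $\xi r_t$. Equivalently, $\log r_t(z,x)-\int_0^xF_t(z,\cdot)$ is $\xi$-Lipschitz in $x$ for almost every $z$. By continuity, this then holds for every $z$. □

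## 7 Appendix B: Proofs of Theorems 3.1 and 3.2

### 7.1 Notation

Throughout, $\delta$ is sufficiently small. Multiplying each $p_t$ by a constant that does not vary with $\theta$ leaves the claims unchanged. At the parameter considered, we may therefore assume

$$1\le\int_0^1p_t(x,x')\,\mathrm dx'\le e^\varepsilon\le2,\qquad K^{-1}\le p_t\le K.$$

Given any parent, a weight then has mean between $1/N$ and $e^\varepsilon/N$. Since $\int p_t/u_t\,\mathrm dx=N$, every proposal satisfies

$$\min_xu_t(z,x)\le2/N.\tag{12}$$

Write $\mathrm{osc}\,\psi=\sup\psi-\inf\psi$. For a probability measure $\nu$ and a bounded function $w$, let $\nu^w\propto e^w\nu$. Taylor's formula for $\tau\mapsto\nu^{\tau w}(\psi)$ gives

$$|\nu^w(\psi)-\nu(\psi)|\le\tfrac14\,\mathrm{osc}\,w\ \mathrm{osc}\,\psi,\tag{13}$$

$$\nu^w(\psi)-\nu(\psi)=\mathrm{Cov}_\nu(\psi,w)+O\big((\mathrm{osc}\,w)^2\,\mathrm{osc}\,\psi\big).\tag{14}$$

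The posterior chain has transition densities $P_t(x,x')=p_t(x,x')\beta_t(x')/\beta_{t-1}(x)$, where $\beta_0=e^\ell$ and $P_1=\pi_1$. Since $P_t(x,\cdot)\ge K^{-1}\beta_t/\int\beta_t$, every function $\psi$ of the new state satisfies

$$\mathrm{osc}\,P_t\psi\le(1-K^{-1})\,\mathrm{osc}\,\psi.\tag{15}$$

For a law $\eta$ of parent paths, let $\bar R_\eta(u)=\mathbb E(u+M^-)^{-1}$, where $M^-$ is the sum of $N-1$ independent weights whose parents have law $\eta$. By (4), $R_z$ is a mixture of such functions. We write $\mathcal F_t$ for the history of the PF up to time $t$.

### 7.2 Auxiliary Results

Call $u_t$ *regular* if it is positive, continuous, $6\varepsilon$-Lipschitz in its last variable, and satisfies $\int p_t/u_t\,\mathrm dx=N$ for every $z$. By (12), a regular function is at most $6\delta$. The constants in this subsection depend only on $K$.

**Lemma 7.1.** Let $M$ be a sum of between $N-3$ and $N$ independent weights, each generated by some regular function from an arbitrarily distributed parent. Then $\mathbb EM^{-4}=O(1)$. If $u_t$ is regular, then $R=\bar R_\eta$ and $R=R_z$ both satisfy, on $[0,6\delta]$,

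$$R=1+O(\delta),\qquad R'=-1+O(\delta),\qquad R''=O(1).\tag{16}$$

*Proof.* Fix a parent. Let $u$ be its weight function, with minimum $u_*$ attained at $x_*$, so that $u(x)\le u_*+6\delta|x-x_*|$. One side of $x_*$ has length at least $1/2$. Using $1-e^{-y}\ge y/(1+y)$, we obtain for $0<\tau\le1/u_*$,

$$N\,\mathbb E[1-e^{-\tau u}]\ge\int_0^1\frac{p_t\,\mathrm dx}{1/\tau+u}\ge\frac1K\int_0^{1/2}\frac{\mathrm dx}{2/\tau+6\delta x}\ge\frac{\log(1+\delta\tau)}{6K\delta}=:L(\tau).$$

Hence $\mathbb Ee^{-\tau u}\le e^{-L(\tau)/N}$ in this range, and also $L(1/u_*)\le N$. For $\tau>1/u_*$, concavity gives $L(\tau)\le N\tau u_*$, so the same bound follows from $u\ge u_*$.

This bound does not depend on the parent. As $M$ has at least $N/2$ terms,

$$\mathbb Ee^{-\tau M}\le(1+\delta\tau)^{-1/(12K\delta)}.$$

The right side is the Laplace transform of a Gamma law with mean $1/(12K)$, whose shape exceeds $8$ for small $\delta$. The identity $M^{-4}=\frac16\int_0^\infty\tau^3e^{-\tau M}\mathrm d\tau$ gives the first claim.

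Each summand of $M$ is at most $6\delta$ and has mean at most $2/N$, so $\mathbb E(M-\mathbb EM)^4=O(\delta^2)$. Also $\mathbb EM=1+O(\delta)$. For $j=1,2$ and $y>0$,

$$|y^{-j}-1+j(y-1)|\le C(y-1)^2(1+y^{-j}).$$

Taking $y=u+M$ and applying Cauchy–Schwarz gives $\mathbb E(u+M)^{-j}=1+O(\delta)$ for $0\le u\le6\delta$. Together with $\mathbb EM^{-3}=O(1)$, this proves (16) for $\bar R_\eta$, and hence for its mixtures. □

Put $J_z=-R_z/R_z'$. For any Lipschitz function $u(x)>0$,

$$\partial_xu=-J_z(u)\,\partial_x\log R_z(u).\tag{17}$$

**Lemma 7.2.**

1. Let $R_z$ be computed from any proposal. If $\log R_z(u(\cdot))$ is $2\varepsilon$-Lipschitz and $0<\min u\le2/N$, then $u$ is $6\varepsilon$-Lipschitz.
2. Let $F_t$ be defined by (5) from a function $r_{t+1}=1+O(\delta)$ such that $\log(r_{t+1}/\beta_{t+1})$ is $d$-Lipschitz in its last variable. Then
$$|F_t-\partial_x\log\beta_t|\le C\delta\varepsilon+\tfrac34\kappa d.$$

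*Proof.* Let $Y=u+M_t^-$, under the mixture defining $R_z$. Two applications of Jensen's inequality give

$$J_z(u)=\frac{\mathbb EY^{-1}}{\mathbb EY^{-2}}\le\frac1{\mathbb EY^{-1}}\le\mathbb EY\le u+2.$$

The function $u$ is Lipschitz because $R_z$ has a smooth inverse. By (17), $\log(u+2)$ is $2\varepsilon$-Lipschitz. Therefore $u+2\le(2+2/N)e^{2\varepsilon}\le3$, which proves the first claim.

For the second, let $\lambda=\int p_{t+1}r_{t+1}\,\mathrm dx'=1+O(\delta)$, and let $Q=p_{t+1}r_{t+1}/\lambda$, a probability density in $x'$. Then

$$F_t=\lambda\,Q(\partial_x\log p_{t+1}),\qquad\partial_x\log\beta_t=P_{t+1}(\partial_x\log p_{t+1}).\tag{18}$$

The density $Q$ is a tilt of $P_{t+1}$ by a function of oscillation at most $d$. By (13), the two integrals in (18) differ by at most $\kappa d/2$. The claim follows because $\lambda\le3/2$ and $|\partial_x\log\beta_t|\le\varepsilon$. □

### 7.3 The Learned Weights

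We now prove (7). Let $q$ be a $\xi$-equilibrium. Let $d_t$ be the Lipschitz constant of $\log(r_t/\beta_t)$ in its last variable, maximized over $z$. By (6), $d_T\le\xi$.

Suppose $d_{t+1}\le\varepsilon$. Then $u_{t+1}$ is regular by (12) and Lemma 7.2(1), so $r_{t+1}=1+O(\delta)$ by Lemma 7.1. Equation (6) and Lemma 7.2(2) give

$$d_t\le\xi+C\delta\varepsilon+\tfrac34\kappa\,d_{t+1}.$$

Backward induction yields

$$d_t\le(\xi+C\delta\varepsilon)\sum_{j=0}^{T-1}(3\kappa/4)^j\le\varepsilon,\tag{19}$$

where the last inequality holds for small $\delta_0$ and closes the induction. If $\kappa\le1$, the sum is at most $4$. This is the only place where the constants in Theorems 3.1 and 3.2 depend on $T$.

Every $u_t$ is thus regular, and $J_z(u_t)=1+O(\delta)$ by (16). Equations (17) and (19) give

$$\partial_xu_t=\partial_xb_t+O(\xi+\delta\varepsilon).$$

Both $u_t(z,\cdot)$ and $b_t$ have minima in $[0,2/N]$. Consequently

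$$u_t(z,x)=b_t(x)+O(\Delta).\tag{20}$$

The left side of (7) is $u_t$ divided by $\int p_t\,\mathrm dx=1+O(\varepsilon)$, so (7) follows. Below we use repeatedly that $\delta^2=O(\Delta)$ and $\Delta=O(\delta)$.

### 7.4 Evolution of the Trained Filter

We interpret $\eta_0^N$ as a point mass at the dummy state.

**Lemma 7.3.** Under the conditions of Theorem 3.1, for $0\le t<T$ and bounded $\psi(x_t,x_{t+1})$,

$$\mathbb E\big[\eta^N_{t+1}(\psi)\,\big|\,\mathcal F_t\big]=\frac{\eta_t^N(\beta_t\,P_{t+1}\psi)}{\eta_t^N(\beta_t)}+O(\Delta\,\mathrm{osc}\,\psi).\tag{21}$$

*Proof.* Write $\eta=\eta_t^N$. By exchangeability, the left side is

$$\iint\eta(\mathrm dz)\,p_{t+1}(z,x)\,\bar R_\eta\big(u_{t+1}(z,x)\big)\,\psi\,\mathrm dx.$$

By (16) and (20),

$$\bar R_\eta(u_{t+1})=\bar R_\eta(0)\,e^{-u_{t+1}}\big(1+O(\delta^2)\big)=c_\eta\,\beta_{t+1}(x)\big(1+O(\Delta)\big),$$

where $c_\eta$ does not depend on $(z,x)$. The conditional mean measure is a probability measure, so it is a tilt of the normalized measure $\eta\,p_{t+1}\beta_{t+1}$ by a function of oscillation $O(\Delta)$. Apply (13). □

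**Lemma 7.4.** Under the conditions of Theorem 3.1, for bounded functions $\psi,\tilde\psi$ of $x_t$,

$$\mathbb E\eta_t^N(\psi)=\pi_t(\psi)+O(\delta\,\mathrm{osc}\,\psi),$$

$$\mathbb E\,\mathrm{Cov}_{\eta_t^N}(\psi,\tilde\psi)=\mathrm{Cov}_{\pi_t}(\psi,\tilde\psi)+O(\delta\,\mathrm{osc}\,\psi\ \mathrm{osc}\,\tilde\psi).$$

*Proof.* Consider the one-step error $\eta_k^N(\psi)-\eta_{k-1}^N(P_k\psi)$, where $\mathrm{osc}\,\psi\le1$. Its mean given $\mathcal F_{k-1}$ is $O(\delta)$, by (21) and (13).

To bound its conditional variance, subtract an $\mathcal F_{k-1}$-measurable constant from $\psi$ so that $\mathbb E[u_k^1\psi(X_k^1)|\mathcal F_{k-1}]=0$. Then $|\psi|\le1$. With $\bar M=\mathbb E[M_k|\mathcal F_{k-1}]\ge1$,

$$\bar M\,\eta_k^N(\psi)=\sum_iu_k^i\psi(X_k^i)-\eta_k^N(\psi)(M_k-\bar M).$$

Each of the two terms on the right has conditional second moment at most $N\,\mathbb E[(u_k^1)^2|\mathcal F_{k-1}]\le12\delta$. The one-step error therefore has mean $O(\delta)$ and $L^2$ norm $O(\sqrt\delta)$.

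The difference $\eta_t^N(\psi)-\pi_t(\psi)$ is the sum over $k\le t$ of the one-step errors for the functions $P_{k+1}\cdots P_t\psi$. Their oscillations decay geometrically by (15). This proves the first claim, and also

$$\|\eta_t^N(\psi)-\pi_t(\psi)\|_2=O(\sqrt\delta\,\mathrm{osc}\,\psi).$$

For the second claim, center $\psi$ and $\tilde\psi$ under $\pi_t$. Apply the first claim to $\psi\tilde\psi$, and Cauchy–Schwarz to $\eta_t^N(\psi)\eta_t^N(\tilde\psi)$. □

### 7.5 The ELBO Gap

To prove (8), put

$$Z_t=\frac{\sum_iu_t^i\beta_t(X_t^i)}{\eta^N_{t-1}(\beta_{t-1})}.$$

The product of the $Z_t$ telescopes to $e^{\hat\ell-\ell}$. Our normalization gives $\beta_t(x')/\beta_{t-1}(x)=1+O(\varepsilon)$. Given $\mathcal F_{t-1}$, the variable $Z_t$ is thus a sum of $N$ independent terms of the form $u_t^i(1+O(\varepsilon))$, each with mean $1/N$.

Conditionally, its third central moment is $O(\delta^2)$, and its eighth is $O(\delta^4)$ by Rosenthal's inequality. The conditional mean of $Z_t^{-2}$ is $O(1)$ by Lemma 7.1. The remainder in the cubic expansion of $\log y$ about $1$ is $O\big((y-1)^4(1+y^{-1})\big)$. Cauchy–Schwarz therefore gives

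$$-\mathbb E[\log Z_t|\mathcal F_{t-1}]=\tfrac12\mathrm{Var}(Z_t|\mathcal F_{t-1})+O(\delta^2).$$

By (20),

$$\mathrm{Var}(Z_t|\mathcal F_{t-1})=(1+O(\varepsilon))\iint\eta^N_{t-1}(\mathrm dz)\,p_tu_t\,\mathrm dx-\frac1N=\eta_{t-1}^N(P_tb_t)+O(\Delta).$$

By Lemma 7.4, the expectation of the right side is $\pi_t(b_t)+O(\Delta)$. Summing over $t$ completes the proof of Theorem 3.1. □

### 7.6 The Model Gradient

Let $s_t=\partial_\theta\log p_t$ and $\chi_t=\partial_\theta\log\beta_t$. Differentiating $\beta_t=\int p_{t+1}\beta_{t+1}$ gives

$$\chi_t=P_{t+1}(s_{t+1}+\chi_{t+1}),\qquad\chi_T=0,\qquad\chi_0=\ell'(\theta).$$

By (15), $\mathrm{osc}\,\chi_t\le2K^2$. Apply (21) to $s_{t+1}+\chi_{t+1}$, and then use (14) and Lemma 7.4:

$$\mathbb E\eta^N_{t+1}(s_{t+1}+\chi_{t+1})=\mathbb E\,\frac{\eta_t^N(\beta_t\chi_t)}{\eta_t^N(\beta_t)}+O(\Delta)=\mathbb E\eta_t^N(\chi_t)+\mathrm{Cov}_{\pi_t}(\chi_t,\log\beta_t)+O(\Delta).$$

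The covariance is zero at $t=0$. Summing over $t=0,\dots,T-1$ proves (9).

It remains to identify the sum of covariances. Let $\zeta_t=\partial_\theta\log\eta_t$. Up to an additive constant, $\zeta_t(x)$ is the mean of $\zeta_{t-1}+s_t(\cdot,x)$ under the density proportional to $\eta_{t-1}p_t(\cdot,x)$. That density is at least $\eta_{t-1}/K$. Hence $\mathrm{osc}\,\zeta_t\le2K+(1-K^{-1})\,\mathrm{osc}\,\zeta_{t-1}$, and so $\mathrm{osc}\,\zeta_t\le2K^2$.

Differentiating $\mathrm{KL}(\pi_t\|\eta_t)=\pi_t(\log\beta_t)-\log\eta_t(\beta_t)$ gives

$$\partial_\theta\mathrm{KL}(\pi_t\|\eta_t)=\mathrm{Cov}_{\pi_t}(\chi_t,\log\beta_t)+\mathrm{Cov}_{\pi_t}(\zeta_t,\log\beta_t)-\pi_t(\zeta_t).$$

The filter $\eta_t$ is the tilt of $\pi_t$ by $-\log\beta_t$, and $\eta_t(\zeta_t)=0$. By (14), the last two terms add up to $O(\varepsilon^2)$. This proves (10) and Theorem 3.2. □

## 8 Appendix C: Proof of Theorem 3.3

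### 8.1 Approximate Equilibria

Take $u_t(z,x)=b_t(x)+c_t(z)$, with $c_t(z)>0$ chosen so that $\int p_t/u_t\,\mathrm dx=N$. This is possible because $b_t$ is Lipschitz and has a zero, so the integral decreases from $\infty$ to $0$ as $c_t(z)$ increases. The resulting $u_t$ is regular.

By (16) and (17), $r_t=1+O(\delta)$ and $\partial_x\log r_t=\partial_x\log\beta_t+O(\delta\varepsilon)$. Lemma 7.2(2) then gives $F_t=\partial_x\log\beta_t+O(\delta\varepsilon)$. The constants depend only on $K$, so Proposition 2.1 proves the second claim of the theorem.

### 8.2 Dependence of the Filter on the Weights

In the rest of this appendix, constants may depend on $K$ and $T$. Let $\mathcal U$ be the set of $T$-tuples of regular functions, with the supremum distance. It is nonempty by Section 8.1. It is complete because the inequality $L(1/u_*)\le N$, from the proof of Lemma 7.1, bounds its members away from zero for fixed $N$.

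**Lemma 8.1.** If $R_z$ and $\tilde R_z$ are computed from $u,\tilde u\in\mathcal U$, then on $[0,6\delta]$,

$$|R_z-\tilde R_z|+|R_z'-\tilde R_z'|\le C\|u-\tilde u\|.$$

*Proof.* The denominator in (4) is bounded above by Lemma 7.1 and away from zero by Jensen's inequality. It therefore suffices to prove boundedness and the Lipschitz estimate for

$$\mathbb E^z\prod_{k\le t}M_k^{-n_k},\qquad n_k\in\{0,1,2\},$$

where the pinned weight at time $t$ is a fixed number in $[0,6\delta]$.

Let $V_k(\gamma)$ be the conditional expectation of $\prod_{j=k}^tM_j^{-n_j}$ given $\sum_iu_k^i\delta_{X^i_{1:k}}=\gamma$. Write $|\gamma|$ for the total mass. Then $V_t(\gamma)=|\gamma|^{-n_t}$ and

$$V_k(\gamma)=|\gamma|^{-n_k}\,W_k(\gamma/|\gamma|),$$

where $W_k(\eta)$ is the expectation of $V_{k+1}$ when the $N-1$ free parents have law $\eta$. These formulas define $V_k$ for every nonzero finite measure.

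We claim that $V_k$, and its first two derivatives in the directions of unit point masses, are bounded by $C(1+|\gamma|^{-4})$. This is clear for $k=t$. Assume it for $k+1$.

The function $W_k$ is a polynomial in $\eta$, and is bounded by Lemma 7.1. Consider its derivative of order $j\in\{1,2\}$ along signed measures $\nu_1,\dots,\nu_j$ of total mass zero. This is a factor of at most $N^j$ times an integral in which $j$ of the parents are integrated against $\nu_1,\dots,\nu_j$.

Since those measures have mass zero, we may replace $V_{k+1}$ in the integral by its mixed difference with respect to the presence of the corresponding $j$ particles. That difference is bounded by the product of their weights times $C(1+M^{-4})$, where $M$ is the total weight of the remaining free particles. Each weight has mean at most $2/N$ given its parent. By Lemma 7.1, the derivative is at most $C\prod_i\|\nu_i\|_{\rm TV}$.

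The derivatives of $\gamma/|\gamma|$ of order $j\in\{1,2\}$ have mass zero and norm $O(|\gamma|^{-j})$. The chain rule now proves the claim for $k$.

Next, replace $u_k$ by $\tilde u_k$ one time at a time and, within each time, one particle at a time. The function $V_k$ does not depend on $u_k$. Changing the pinned weight changes the expectation by $O(\|u-\tilde u\|)$. For a free particle, let $\gamma$ be the weighted measure of the other particles and $\eta$ the law of its parent. Integrating out that particle gives

$$V_k(\gamma)+\frac1N\iint\eta(\mathrm dz')\,p_k(z',x)\,\frac{V_k\big(\gamma+u_k(z',x)\delta_{(z',x)}\big)-V_k(\gamma)}{u_k(z',x)}\,\mathrm dx.$$

By the claim, the quotient is Lipschitz in the value of $u_k$, with constant $C(1+|\gamma|^{-4})$. Lemma 7.1 allows different particles to use different regular functions, so each replacement changes the expectation by $O(\|u-\tilde u\|/N)$. Summing over particles and times proves the lemma. □

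### 8.3 A Contraction

Given $u\in\mathcal U$, compute all the functions $R_z$ from $u$. Define $u^+_T,\dots,u^+_1$, in that order, by

$$\partial_x\log R_z(u_t^+)=F_t^+,\qquad\int_0^1\frac{p_t}{u_t^+}\,\mathrm dx=N,\tag{22}$$

where $F_t^+$ is given by (5) with $r_{t+1}=R_{(z,x)}(u_{t+1}^+)$.

We check that $u^+$ is well defined and belongs to $\mathcal U$. Suppose $|F_t^+|\le2\varepsilon$. The function $R_z$ decreases strictly to zero. The positive solutions of the first equation in (22) are therefore indexed by their minimum $u_*>0$, and they increase pointwise with $u_*$. By Lemma 7.2(1), they are $6\varepsilon$-Lipschitz when $u_*\le2/N$.

The integral in (22) thus tends to $\infty$ as $u_*\to0$ and is at most $N$ when $u_*=2/N$. Exactly one solution has integral $N$. By uniqueness and continuity of the data, it depends continuously on $z$, so it is regular. Lemmas 7.1 and 7.2(2) now give the induction (19) with $\xi=0$. That induction supplies the assumed bound $|F_t^+|\le2\varepsilon$ at every time.

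Take two inputs $u,\tilde u$ and put $d=\|u-\tilde u\|$. Let $A_t$ be the supremum distance between the two outputs $u_t^+$, and $B_t$ the distance between the two functions $F_t^+$.

For each $z$, the two outputs agree at some $x$, since they have the same integral in (22). By (17), they solve $\partial_xu^+=-J_z(u^+)F^+$ for their respective $J_z$ and $F^+$. On $[0,6\delta]$, the functions $J_z$ are bounded and Lipschitz by (16), and they differ by $O(d)$ by Lemma 8.1. Grönwall's inequality gives

$$A_t\le C(B_t+\varepsilon d).$$

Now use the factorization $F_t^+=\lambda\,Q(\partial_x\log p_{t+1})$ from (18). The two values of $\lambda$ differ by $O(d+A_{t+1})$. The second factor is $O(\varepsilon)$. Since $Q\propto p_{t+1}\exp\big(\int_0^{x'}F_{t+1}^+\big)$, its two values differ by $O(B_{t+1})$, by (13). Hence

$$B_t\le C\varepsilon(d+A_{t+1})+CB_{t+1},\qquad B_T=0.$$

Backward induction gives $\max_tA_t\le C\varepsilon d$. For small $\delta_1$, the map $u\mapsto u^+$ is therefore a contraction of $\mathcal U$.

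By Proposition 2.1, its fixed points are exactly the equilibria in $\mathcal U$. By Section 7.3, every equilibrium belongs to $\mathcal U$. Banach's fixed point theorem completes the proof. □

## 9 Appendix D: Proofs for the Examples

### 9.1 Proof of Corollary 4.1

For small $\theta$, Assumption 3.1 holds with $K$ independent of $T$ and of the data. The derivatives $\partial_x\log\beta_t$ and $\partial_x\log h_t$ are averages of $\partial_x\log p_{t+1}$, so $\varepsilon\le\kappa=O(|\theta|)$. Thus (9) holds with remainder $O(T(\theta^2+1/N))$, uniformly in $T$.

Let $\nu_t\propto g(y_t|\cdot)$, and let $m_t$ and $\sigma_t^2$ be the mean and variance of $a$ under $\nu_t$. Put

$$m_t^{\rm f}=\eta_t(a),\qquad m_t^{\rm b}=\nu_t(a\beta_t)/\nu_t(\beta_t).$$

All means with an index outside $\{1,\dots,T\}$ are set to zero. The form of $f_\theta$ gives

$$\eta_t\propto\nu_t\,(1+\theta m^{\rm f}_{t-1}a),\qquad\beta_t\propto1+\theta m^{\rm b}_{t+1}a.$$

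Hence $m_t^{\rm f}=m_t+\theta\sigma_t^2m_{t-1}+O(\theta^2)$ and $m_t^{\rm b}=m_t+\theta\sigma_t^2m_{t+1}+O(\theta^2)$. By Fisher's identity, $\ell'(\theta)$ is the sum over $t<T$ of

$$\frac{m_t^{\rm f}m_{t+1}^{\rm b}}{1+\theta m_t^{\rm f}m_{t+1}^{\rm b}}=m_tm_{t+1}+\theta\big(m_{t-1}\sigma_t^2m_{t+1}+m_t\sigma_{t+1}^2m_{t+2}-m_t^2m_{t+1}^2\big)+O(\theta^2).$$

Both $\pi_t$ and $P_t(x,\cdot)$ equal $\nu_t(1+O(|\theta|))$. Up to additive constants, the formula for $\beta_t$ and the recursion for $\chi_t$ in Section 7.6 give

$$\log\beta_t=\theta m_{t+1}a+O(\theta^2),\qquad\chi_t=m_{t+1}a+O(|\theta|).$$

The covariance in (9) is therefore $\theta\sigma_t^2m_{t+1}^2+O(\theta^2)$.

Under $\theta_*$, we have $\mathbb Em_t=0$, $\mathbb Em_t^2=\varrho$ and $\mathbb E\sigma_t^2=1-\varrho$. Relative to the product of their marginals, two consecutive observations have density $1+\theta_*m_tm_{t+1}$, and three have density $1+O(|\theta_*|)$. Each time step thus contributes

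$$\varrho^2\theta_*-\varrho^2\theta+\varrho(1-\varrho)\theta+O(\theta^2+\theta_*^2+1/N)$$

to $\bar G$. This is (11).

Suppose $\mathrm{SNR}\ne1$ and $\bar G(\theta)=0$. For small $c$, the term $C\theta^2$ can be absorbed into the linear term, so $|\theta|=O(|\theta_*|+1/N)$. Substituting this in (11) proves the first statement. In the second statement, the linear terms in $\theta_*$ and $\theta$ both have positive coefficients. They dominate the remainder after decreasing $c$ and increasing $C$. □

### 9.2 Proof of Corollary 4.2

Put $a_{t,k}(x)=\mathbb E[a(X_k)|X_t=x]$. Expanding the product of the observation probabilities gives, in $C^1$ norm,

$$2^{T-t}\beta_t=1+\theta\sum_{k>t}y_k\,a_{t,k}+O(\theta^2),\qquad 2h_t=1+\theta y_{t+1}a_{t,t+1}.$$

The first expression is a polynomial in $\theta$, so its expansion may be differentiated. Thus $\varepsilon=O(|\theta|)$, and the covariance in (9) is

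$$\theta\,\mathrm{Var}\Big(\sum_{k>t}y_k\,a_{t,k}(X_t)\Big)+O(\theta^2),$$

where the variance is under the prior law of $X_t$.

For $k\ne k'$ we have $\mathbb EY_kY_{k'}=O(\theta_*^2)$. The covariances therefore contribute $V\theta+O(\theta^2+\theta_*^2)$ to $\bar G$.

Since $\mathbb Ea(X_t)=0$,

$$\ell'(\theta)=2\theta\sum_{t<k}y_ty_k\,\mathbb E[a(X_t)a(X_k)]+O(\theta^2).$$

Its mean is $O(\theta^2+\theta_*^2)$, and (9) completes the proof. □

### 9.3 Proof of Proposition 4.3

Express the data as functions of $\theta_*$ and standard Gaussian noise. Then $H$ is a finite sum, over arrays of ancestors, of Gaussian integrals of normalized weights times polynomials. All parameter derivatives of the integrands have polynomial growth, locally uniformly. Hence $H$ is smooth in $(\theta,\phi,\theta_*)$.

**Symmetry.** Multiplying all time-$t$ variables by $(-1)^t$ reverses the signs of $(\theta,\phi_1,\phi_2,\theta_*)$. The first three components of $H$ are odd in these variables, and the last two are even. At the base point $(\theta,\phi,\theta_*)=(0,\phi^0,0)$, the first three components vanish and the Jacobian is block diagonal.

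When $\theta=\phi_1=\phi_2=0$, the weights do not depend on the ancestors. The last two components are then the exact gradient of the ELBO, which is maximal at $(\phi_3,\phi_4)=(1,\sigma)$. Its Hessian there is $-1/N$ times the Fisher information of the proposal, namely $-\frac{T}{N\sigma^2}\mathrm{diag}(\varrho,2)$.

It remains to linearize the first three components. There are three contributions.

**The integrand.** Hold the law of the ancestors at its base value, which is uniform. Along a lineage, put

$$e_t=\sigma U_t,\qquad x_t=m_t+e_t,\qquad d_t=\phi_1x_{t-1}+\phi_2m_{t+1},$$

with $x_0=d_0=0$. Up to a function of the data, the log-weight is $l_t+k_t/2$ plus terms of order three and higher in $(\theta,\phi_1,\phi_2)$, where

$$l_t=e_t\big(\theta x_{t-1}-d_t/\sigma^2\big)+\theta m_tx_{t-1},$$

$$k_t=-\big(2\phi_1e_td_{t-1}+d_t^2\big)/\sigma^2+2\theta\big(d_tx_{t-1}+x_td_{t-1}\big)-\theta^2x_{t-1}^2.$$

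Twice the quadratic part of $\log M_t$ is the empirical mean of $k_t$ plus the empirical variance of $l_t$. At $\theta_*=0$, the $m_t$ are independent with variance $\varrho$, and $\mathbb Ex_t^2=1$. Put

$$S=\frac{(\phi_1-\sigma^2\theta)^2+\varrho\phi_2^2}{\sigma^2},\qquad\alpha=1-\frac1N.$$

Then $\sum_t\mathbb Ek_t=(T-1)(-S+2\varrho\theta\phi_2-\varrho\theta^2)$.

The expected empirical variance of $l_t$ is $\frac\alpha2\mathbb E(l_t^1-l_t^2)^2$. Two particles have different parents with probability $\alpha$, so these variances add up to $(T-1)(\alpha S+\alpha^2\varrho\sigma^2\theta^2)$. The first contribution to $H/(T-1)$ is therefore half the gradient of

$$-S/N+2\varrho\theta\phi_2-\varrho(1-\alpha^2\sigma^2)\theta^2.$$

**The law of the ancestors.** Now hold the integrand at its base value, which is the sum over $t$ of the empirical means of $\nabla l_t$. In the term at time $t$, sum out the later ancestors and integrate out $e_t$. Only the $\theta$-component remains. It equals $m_t$ times the average of $x_{t-1}$ over the selected parents.

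To first order, selection changes the expectation of that average, given the data, by the expected empirical covariance of $e_{t-1}$ and $l_{t-1}$. This is

$$\alpha\big[(\sigma^2\theta-\phi_1)m_{t-2}-\phi_2m_t\big].$$

Earlier selections do not change the mean of the fresh noise $e_{t-1}$. The second contribution to $H_\theta/(T-1)$ is thus $-\alpha\varrho\phi_2$.

**The law of the data.** At $(\theta,\phi)=(0,\phi^0)$, the $\phi$-components vanish and $H_\theta=\sum_t\mathbb E\,m_tm_{t-1}$. The third contribution to $H_\theta/(T-1)$ is $\varrho^2\theta_*$.

**Conclusion.** Adding the contributions, the linear part of $H/(T-1)$ has components

$$\theta:\quad\frac{\phi_1-\sigma^2\theta+\varrho\phi_2}{N}-\varrho(1-\alpha^2\sigma^2)\theta+\varrho^2\theta_*,$$

$$\phi_1:\quad-\frac{\phi_1-\sigma^2\theta}{N\sigma^2},\qquad\qquad\phi_2:\quad\varrho\Big(\theta-\frac{\phi_2}{N\sigma^2}\Big).$$

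The last two vanish when $\phi_1=\sigma^2\theta$ and $\phi_2=N\sigma^2\theta$. The first then equals $\varrho^2[\theta_*-(1-\alpha^2/\mathrm{SNR})\theta]$. The implicit function theorem gives the stationary point and its expansion. By symmetry, the expansion of $(\theta,\phi_1,\phi_2)$ has no quadratic term.

Dividing the $\phi_2$ row of this $3\times3$ Jacobian by $N$ makes it symmetric. The symmetric matrix has a negative definite $(\phi_1,\phi_2)$ block, with Schur complement $-\varrho^2(1-\alpha^2/\mathrm{SNR})$. Multiplying a symmetric matrix by a positive diagonal matrix preserves the signs of its eigenvalues, by Sylvester's law of inertia.

All eigenvalues of the linearized flow are therefore negative if $\mathrm{SNR}>\alpha^2$, and one is positive if $\mathrm{SNR}<\alpha^2$. The signs of their real parts persist for small $|\theta_*|$. □
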